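# A Phantom Customer Approach for Learning Electric Vehicle Charging Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging station that pays a demand charge can operate from a menu, which fixes one charging schedule for each customer type. Such a menu may have hundreds of thousands of entries, while the station has only a few hundred days of data. We ask how many days are needed to learn a near-optimal menu in the model of Chen, He, and Zhou (2024), where requests are independent Poisson variables, here with unknown rates. We assume that the admission rule is known and that rejected requests are also recorded. Our algorithm inserts a phantom customer of each type into each recorded day. From $4T\ln L/(\alpha\epsilon^2)$ days, it returns a menu whose expected excess cost is at most $\epsilon$ times the demand charge of an optimal menu. Here $T$ is the number of periods, $L$ is the longest stay, and $\alpha$ is the fraction of requested energy that is admitted. The number of types does not enter the bound. Over all admission rules, for $\alpha\le 1/8$ and small $\epsilon$, the bound is optimal up to a constant factor. With unlimited chargers and time-varying prices, order $T/\epsilon^2$ days remain necessary. In contrast, sample average approximation can stay a constant factor from optimal with about as many days as there are types, even when $T=2$. We extend the algorithm to two-stage covering programs with Poisson demands.

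*Key words:* stochastic programming, sample complexity, electric vehicle, demand charge, Poisson arrivals

## 1. Introduction

Public charging stations serve electric vehicles (EVs) that differ in when they arrive, when they leave, and how much energy they need. A large part of a station's bill is the *demand charge*, which is proportional to its peak load. The peak couples the schedules of all vehicles, so a good schedule for one customer depends on the demand of all the others.

Chen et al. (2024) formulate this problem as a stochastic program (SP) whose decision is a *menu*, with one schedule per customer type. Their calibrated instance has about 80,000 types and 700,000 decision variables, and its arrival rates are fitted to 365 days. They estimate that sample average approximation (SAA) would need about 38,000 scenarios, which motivates their exponential cone programming (ECP) approximation. They also note that the model may appear over-parameterized, and they examine this concern numerically.

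In this paper, we ask how many days of data a near-optimal menu actually requires. One might expect the answer to grow with the number of types $V$. One might even expect no uniform answer, because types that never appear in the data can account for most of the cost. We show that neither is the case.

We measure accuracy by the expected excess cost divided by the demand charge of an optimal menu. Let $T$ be the number of periods, $L$ the longest stay, and $\alpha$ the fraction of requested energy that is admitted. Our contributions are as follows.

- For Poisson requests, a known admission rule, and data that include rejected requests, we achieve accuracy $\epsilon$ from $4T\Gamma/(\alpha\epsilon^2)$ days (Theorem 1). The parameter $\Gamma\le\ln L$ measures average charging flexibility. We need no bounds on rates, energy requirements, or prices.
- With unlimited chargers and time-varying prices, every method needs $\Omega(T/\epsilon^2)$ days for small $\epsilon$, even when $\Gamma\le2$ (Theorem 2). This matches our upper bound on that class. Linear growth in $T$ persists with zero energy prices and two-period stays (Proposition 1).
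- Over arbitrary admission rules, for $\alpha\le1/8$ and small $\epsilon$, the sample complexity is $\Theta(T\ln L/(\alpha\epsilon^2))$ (Theorem 3).
- On a two-period Poisson instance, every SAA solution based on $V-2$ days is suboptimal by a constant factor in expectation (Proposition 2). If arrivals are only known to lie in the entropic dominance ambiguity set of Chen et al. (2024), then every method needs $\Omega(V)$ days (Proposition 3).
- For two-stage covering programs with $T$ rows and Poisson demands, $O(T\ln(T/\epsilon)/\epsilon^2)$ samples give a $(1+\epsilon)$-approximation in expectation (Theorem 4).

The reason is that a Poisson customer sees the rest of the day as an ordinary day. Every recorded day therefore carries information about every type, including the types that were absent.

We review related work in §2 and state the model in §3. We analyze the algorithm in §4 and give lower bounds in §5. We treat two benchmarks in §6 and covering programs in §7, and conclude in §8. Proofs omitted from the text are in Appendix A.

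## 2. Literature Review

Our paper relates first to sampling methods for SPs. General guarantees for SAA and stochastic approximation are additive and depend on the diameter of the feasible set and on Lipschitz constants (Shapiro and Nemirovski 2005, Nemirovski et al. 2009). For menus, these bounds grow with $V$. Empirical minimizers can need far more samples than other algorithms (Shalev-Shwartz et al. 2009, Feldman 2016), and Carmon et al. (2023) determine their worst-case sample complexity up to logarithmic factors. Shmoys and Swamy (2006) obtain multiplicative guarantees for black-box distributions, with sample sizes polynomial in the input size and a cost-inflation factor. These results do not exploit independence across types, and Proposition 3 shows that no distribution-free guarantee can avoid a dependence on $V$.

Our tools are classical. The Poisson identity that we use is due to Mecke (1967). Inserting virtual customers to estimate derivatives goes back to Baccelli and Brémaud (1993), and the word "phantom" comes from Brémaud and Vázquez-Abad (1992). Our update is exponential weights (Freund and Schapire 1997), with the known price term included one step ahead (Rakhlin and Sridharan 2013). The closest algorithmic idea is the cross-learning of Balseiro et al. (2018), where counterfactual feedback makes regret independent of the number of contexts. Their objective is a sum over contexts and their regret is additive. Our objective couples all types, and our guarantee is relative to the optimum. The new step is to show that the demand charge reduces to separate regret problems whose total error is controlled by the peak itself.

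Our paper also relates to stochastic load balancing. De et al. (2020) assign jobs with known Poisson sizes, and Faw et al. (2026) study sample-based online allocation. For menus, Chen et al. (2024) assume known rates. They prove an additive bound for their uncapacitated ECP and give no suboptimality bound in the capacitated case. To our knowledge, no earlier sample bound for this problem is independent of $V$.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_i$ is the $i$th unit vector. For $\boldsymbol x\ge\mathbf 0$ and $\boldsymbol r>\mathbf 0$, let
$$\mathrm{KL}(\boldsymbol x,\boldsymbol r)=\sum_t\big(x_t\ln(x_t/r_t)-x_t+r_t\big)\ge0 .$$
We write $\mathrm{kl}(p,q)$ for the relative entropy between two Bernoulli laws.

## 3. A Learning Model for Scheduling EV Charging

**EV arrivals.** A day has $T$ periods. Type $v\in[V]$ has a window $\mathcal T_v$ of $L_v\le L$ consecutive periods and an energy requirement $0<u_v\le KL_v$, where $K$ is the speed limit. We absorb charging efficiency into $u_v$ and $K$. The daily numbers of requests $\tilde w_v$ are independent Poisson variables with rates $\lambda_v$.

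The admitted customers form the integer vector $\tilde{\boldsymbol z}=A(\tilde{\boldsymbol w},\tilde\xi)$. Here $\tilde\xi$ is independent randomness, and the *admission rule* $A$ satisfies $\mathbf 0\le A(\boldsymbol w,\xi)\le\boldsymbol w$ and does not depend on the menu. The *uncapacitated* case is $\tilde{\boldsymbol z}=\tilde{\boldsymbol w}$. The capacitated model of Chen et al. (2024) uses first-come-first-served admission to $C$ chargers, with any rule for simultaneous arrivals.

**Decisions.** A menu $\boldsymbol x=(\boldsymbol x_v)_{v\in[V]}$ selects for each type a schedule in
$$\mathcal X_v=\Big\{\boldsymbol x_v\in[0,K]^T:\ \sum_t x_{v,t}=u_v,\quad x_{v,t}=0\ \text{ for } t\notin\mathcal T_v\Big\}.$$

**Total cost.** The load in period $t$ is $f_t(\boldsymbol x,\boldsymbol z)=\sum_v x_{v,t}z_v$. Given a demand rate $d>0$ and energy prices $\boldsymbol e\ge\mathbf 0$, the expected cost is $\pi(\boldsymbol x)=D(\boldsymbol x)+Q(\boldsymbol x)$, where
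$$D(\boldsymbol x)=d\,\mathbb E\max_t f_t(\boldsymbol x,\tilde{\boldsymbol z}),\qquad Q(\boldsymbol x)=\mathbb E\sum_t e_tf_t(\boldsymbol x,\tilde{\boldsymbol z}).$$
Fix any optimal menu $\boldsymbol x^*$, and write $\pi^*=\pi(\boldsymbol x^*)$ and $D^*=D(\boldsymbol x^*)$.

**Model formulation.** A *learning method* knows the types, the tariff, and the admission rule, but not $\boldsymbol\lambda$. It observes the requests $\boldsymbol w^1,\dots,\boldsymbol w^n$ of $n$ independent days and returns a possibly randomized menu $\hat{\boldsymbol x}$. Its *relative excess cost* is
$$\frac{\mathbb E\,\pi(\hat{\boldsymbol x})-\pi^*}{D^*}.$$
We divide by $D^*$ because adding a constant to all prices inflates $\pi^*$ without changing the problem. Since $D^*\le\pi^*$, relative excess cost at most $\epsilon$ implies $\mathbb E\,\pi(\hat{\boldsymbol x})\le(1+\epsilon)\pi^*$.

Let $U=\sum_v\lambda_vu_v>0$ be the expected requested energy. Define the fill rate $\alpha$, which we assume positive, and the average flexibility $\Gamma$ by
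$$\alpha=\frac1U\sum_vu_v\,\mathbb E\tilde z_v,\qquad \Gamma=\frac1U\sum_v\lambda_vu_v\ln\phi_v,\qquad \phi_v=L_v\min\{1,K/u_v\}.$$
Then $0\le\Gamma\le\ln L$. Because the peak load is at least the average load,
$$d\,U\le TD^*/\alpha. \tag{1}$$

## 4. The Phantom Customer Approach

Let $R_v(\boldsymbol x_v)=\sum_{t\in\mathcal T_v}x_{v,t}\ln(L_vx_{v,t}/u_v)$. This is the divergence $\mathrm{KL}$ of $\boldsymbol x_v$ from constant-speed charging on $\mathcal T_v$.

**Algorithm 1: Learning with phantom customers**

Given $\epsilon\in(0,1]$, set $\beta=\ln(1+\epsilon)$ and $\gamma=\epsilon/(1+\epsilon)$. For each $v$, set $m_v=0$ and $\boldsymbol h_v=\mathbf 0\in\mathbb R^T$. For $k=1,\dots,n$:

1. **Menu.** For each $v$, let $\boldsymbol x_v^k$ minimize $R_v(\boldsymbol x_v)+\beta\boldsymbol h_v'\boldsymbol x_v+\gamma(m_v+1)\boldsymbol e'\boldsymbol x_v/d$ over $\mathcal X_v$.
2. **Phantoms.** Draw $\xi^k$. For each $v$ separately, add one request and compute $\boldsymbol z^{v}=A(\boldsymbol w^k+\mathbf 1_v,\xi^k)$. Let $t_v^k$ be the earliest period maximizing $f_t(\boldsymbol x^k,\boldsymbol z^{v})$. Draw $a_v^k\in\{0,1\}$ with mean $z_v^{v}/(w_v^k+1)$.
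3. **Update.** If $a_v^k=1$, increase $m_v$ and $h_{v,t_v^k}$ by one.

**Output:** $\bar{\boldsymbol x}=\frac1n\sum_{k}\boldsymbol x^k$.

The variable $a_v^k$ records whether the phantom is admitted. Step 1 has the explicit solution
$$x^k_{v,t}=\min\big\{K,\ \kappa_v\exp\big(-\beta h_{v,t}-\gamma(m_v+1)e_t/d\big)\big\},\qquad t\in\mathcal T_v,$$
where $\kappa_v$ is chosen so that the entries sum to $u_v$. Each type thus learns to avoid the periods in which its phantom has met the peak.

**Theorem 1.** *For every instance of the model in §3, every $\epsilon\in(0,1]$, and every $n\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\pi(\bar{\boldsymbol x})\le\frac1n\sum_{k=1}^n\mathbb E\,\pi(\boldsymbol x^k)\le\pi^*+\Big(\frac\epsilon2+\frac{2T\Gamma}{\alpha\epsilon n}\Big)D^*.$$
*In particular, its relative excess cost is at most $\epsilon$ whenever $n\ge4T\Gamma/(\alpha\epsilon^2)$.*

The proof uses two lemmas. The first is Mecke's identity, adapted to an admission rule.

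**Lemma 1.** *Let $\tilde{\boldsymbol z}^v=A(\tilde{\boldsymbol w}+\mathbf 1_v,\tilde\xi)$. Given $(\tilde{\boldsymbol w},\tilde\xi)$, let $\tilde a_v$ be Bernoulli with mean $\tilde z_v^v/(\tilde w_v+1)$. Then, for every bounded function $G$,*
$$\mathbb E[\tilde z_vG(\tilde{\boldsymbol z})]=\lambda_v\,\mathbb E[\tilde a_vG(\tilde{\boldsymbol z}^v)].$$

The second is a regret bound in which the known linear term incurs no loss.

**Lemma 2.** *Let $X\subset\mathbb R_+^T$ be nonempty, compact, and convex, and let $R=\mathrm{KL}(\cdot,\boldsymbol r)$ with $\boldsymbol r>\mathbf 0$. Given $\boldsymbol c\in\mathbb R^T$ and $\boldsymbol\ell^1,\dots,\boldsymbol\ell^m\in[0,1]^T$, let $\boldsymbol x^j$ minimize*
$$\Psi_j(\boldsymbol x)=R(\boldsymbol x)+\beta\sum_{i<j}(\boldsymbol\ell^i)'\boldsymbol x+\gamma j\,\boldsymbol c'\boldsymbol x$$
*over $X$. Then, for every $\boldsymbol y\in X$,*
$$\gamma\sum_{j=1}^m(\boldsymbol\ell^j+\boldsymbol c)'\boldsymbol x^j\le R(\boldsymbol y)+\sum_{j=1}^m(\beta\boldsymbol\ell^j+\gamma\boldsymbol c)'\boldsymbol y.$$

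*Proof of Theorem 1.* The first inequality follows from the convexity of $\pi$. For the second, fix a menu $\boldsymbol y$. The schedule of type $v$ changes only after days with $a_v^k=1$. Apply Lemma 2 to those days, on the coordinates in $\mathcal T_v$, with losses $\mathbf 1_{t_v^k}$ and $\boldsymbol c=\boldsymbol e/d$. On every sample path,
$$\gamma\sum_ka_v^k\big(d\,x^k_{v,t_v^k}+\boldsymbol e'\boldsymbol x_v^k\big)\le dR_v(\boldsymbol y_v)+\sum_ka_v^k\big(\beta d\,y_{v,t_v^k}+\gamma\,\boldsymbol e'\boldsymbol y_v\big). \tag{2}$$

Condition on everything before day $k$, which fixes $\boldsymbol x^k$. Let $t(\boldsymbol z)$ be the earliest maximizer of $f_t(\boldsymbol x^k,\boldsymbol z)$. For $\boldsymbol x\in\{\boldsymbol x^k,\boldsymbol y\}$, Lemma 1 with $G(\boldsymbol z)=x_{v,t(\boldsymbol z)}$ gives
$$d\sum_v\lambda_v\,\mathbb E\big[a_v^kx_{v,t_v^k}\big]=d\,\mathbb E\,f_{t(\tilde{\boldsymbol z})}(\boldsymbol x,\tilde{\boldsymbol z})\le D(\boldsymbol x), \tag{3}$$
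with equality for $\boldsymbol x=\boldsymbol x^k$. Lemma 1 with $G=1$ gives $\sum_v\lambda_v\mathbb E[a_v^k]\,\boldsymbol e'\boldsymbol x_v=Q(\boldsymbol x)$.

Multiply (2) by $\lambda_v$, sum over $v$, and take expectations. The two relations above yield
$$\gamma\sum_{k=1}^n\mathbb E\,\pi(\boldsymbol x^k)\le d\sum_v\lambda_vR_v(\boldsymbol y_v)+n\big(\beta D(\boldsymbol y)+\gamma Q(\boldsymbol y)\big). \tag{4}$$

Now take $\boldsymbol y=\boldsymbol x^*$. Since $y_{v,t}\le\min\{u_v,K\}$, we have $R_v(\boldsymbol y_v)\le u_v\ln\phi_v$. By (1), the first term on the right of (4) is at most $d\,U\Gamma\le T\Gamma D^*/\alpha$. Finally, divide by $\gamma n$ and use $\beta/\gamma\le1+\epsilon/2$ and $1/\gamma\le2/\epsilon$. □

**Remark 1.** The rates appear only as weights in the proof, and the algorithm never estimates them. Since $\boldsymbol x^k$ uses only earlier days, Theorem 1 also bounds the cost of learning while operating.

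**Remark 2.** If the rates are known, the days can be simulated. Theorem 1 then gives an approximation scheme for both the uncapacitated and the capacitated SP of Chen et al. (2024). In the uncapacitated case, one day takes $O(T+\sum_vL_v\ln(2L_v))$ operations: prefix and suffix maxima of the load locate each phantom's peak, and sorting finds $\kappa_v$.

## 5. Lower Bounds

### 5.1. The Uncapacitated Case

A day has only one peak, so of order $T$ days may pass before a given period hosts it. This limits every method.

**Theorem 2.** *For every $T\ge4$, $n\ge1$, and learning method, there is an uncapacitated instance with time-varying prices and $\Gamma\le2$ on which the relative excess cost is at least*
$$\frac1{1500}\min\Big\{1,\sqrt{T/n}\Big\}.$$

Hence, for $\epsilon<1/1500$, uncapacitated instances with $\Gamma\le2$ have sample complexity $\Theta(T/\epsilon^2)$. The proof uses prices to prevent large customers from creating competing peaks. Without prices, we obtain the same dependence on $T$ but a weaker dependence on $\epsilon$.

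**Proposition 1.** *Let $B\ge5$ be an integer, $T>2B$, and $n\le TB^5/2000$. For every learning method, there is an uncapacitated instance with $\boldsymbol e=\mathbf 0$ and $L=2$ on which the relative excess cost is at least $1/(5B^3)$.*

In this range of accuracies, $\Omega(T/\epsilon^{5/3})$ days are therefore necessary.

### 5.2. General Admission Rules

In the generality of Theorem 1, every factor in the sample bound is needed.

**Theorem 3.** *Let $2\le L\le T$, $0<\alpha_0\le1/8$, and $n\ge1$. For every learning method, there is an instance with a suitable admission rule, stays of at most $L$ periods, $\boldsymbol e=\mathbf 0$, and $\alpha\ge\alpha_0$ on which the relative excess cost is at least*
$$\frac1{1500}\min\bigg\{1,\sqrt{\frac{T\ln L}{\alpha_0n}}\bigg\}.$$
*Consequently, for $\epsilon<1/1500$, the sample complexity over all instances with stays at most $L$ and $\alpha\ge\alpha_0$ is $\Theta(T\ln L/(\alpha_0\epsilon^2))$.*

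The admission rule in the proof looks at the whole day's requests. It is not first-come-first-served.

## 6. Benchmark Approaches

### 6.1. Sample Average Approximation (SAA)

SAA minimizes the average cost over $n$ independent days, either observed or simulated from the true rates. Its weakness is not confined to unseen types. It also fits the schedule of a rarely seen type to the particular day on which that type appeared.

**Proposition 2.** *For every $n\ge1$, there is an uncapacitated instance with $T=2$, $\boldsymbol e=\mathbf 0$, and $V=n+2$ on which SAA with $n$ days has relative excess cost at least $1/1000$, however ties are broken.*

On these instances, Algorithm 1 reaches accuracy $\epsilon$ once $n\ge6/\epsilon^2$.

### 6.2. Distributionally Robust Optimization (DRO)

Following Chen et al. (2019), Chen et al. (2024) use the entropic dominance set $\mathcal F$. It consists of the laws of $\tilde{\boldsymbol z}\ge\mathbf 0$ that respect the capacity $C$ and satisfy
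$$\ln\mathbb E\exp(\boldsymbol\theta'\tilde{\boldsymbol z})\le\sum_v\lambda_v(\exp(\theta_v)-1)\qquad\text{for all }\boldsymbol\theta\ge\mathbf 0.$$
Membership in this set cannot replace the Poisson assumption in Theorem 1.

**Proposition 3.** *For every $n\ge1$, there is an instance with $T=C=2$ and $V=2n+2$ with the following property. Any method that knows $\boldsymbol\lambda$ and observes $n$ independent samples from an unknown $\mathbb P\in\mathcal F$ has relative excess cost at least $1/8$ under some such $\mathbb P$.*

## 7. Two-Stage Covering Programs

Our argument does not rely on charging windows. Consider the recourse cost
$$g(\boldsymbol b)=\min\{\boldsymbol d'\boldsymbol s:\ \boldsymbol W\boldsymbol s\ge\boldsymbol b,\ \boldsymbol s\ge\mathbf 0\},$$
where $\boldsymbol d>\mathbf 0$ and $\boldsymbol W\ge\mathbf 0$ has $T$ rows, all nonzero. Let each $\mathcal X_v\subset\mathbb R_+^T$ be any nonempty compact convex set, and let $\pi(\boldsymbol x)=\mathbb E\,g(\sum_v\tilde w_v\boldsymbol x_v)$. One example is the fractional routing of Poisson requests to minimize expected congestion on $T$ edges.

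Rescale the rows so that $g(\mathbf 1_t)=1$ for all $t$. By linear programming duality, $g(\boldsymbol b)$ is the maximum of $\boldsymbol\ell'\boldsymbol b$ over a polytope of dual vectors $\boldsymbol\ell\in[0,1]^T$. Moreover, $\max_tb_t\le g(\boldsymbol b)\le\|\boldsymbol b\|_1$. Types with $\mathbf 0\in\mathcal X_v$ can be assigned $\mathbf 0$, so we assume $\underline u_v=\min_{\mathcal X_v}\|\boldsymbol x_v\|_1>0$.

We run Algorithm 1 with $\boldsymbol e=\mathbf 0$, no rejections, and two changes. First, $R_v$ is the divergence $\mathrm{KL}$ from the vector whose entries all equal $\underline u_v/T$. Second, the update adds to $\boldsymbol h_v$ an optimal dual vector, chosen by a fixed rule, for the phantom load $\boldsymbol x_v^k+\sum_{v'}w^k_{v'}\boldsymbol x^k_{v'}$.

**Theorem 4.** *If $\epsilon\in(0,1)$ and $n\ge2T\ln(T^2/\epsilon)/\epsilon^2$, the modified algorithm satisfies $\mathbb E\,\pi(\bar{\boldsymbol x})\le(1+3\epsilon)\pi^*$.*

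*Proof.* Lemma 2 allows any losses in $[0,1]^T$, and (3) holds with the dual vector in place of the peak indicator. Thus (4) becomes
$$\gamma\sum_k\mathbb E\,\pi(\boldsymbol x^k)\le\sum_v\lambda_vR_v(\boldsymbol y_v)+\beta n\,\pi(\boldsymbol y).$$
Also, $\sum_v\lambda_v\|\boldsymbol x_v^*\|_1\le T\pi^*$, because $\|\boldsymbol b\|_1\le Tg(\boldsymbol b)$.

Set $\boldsymbol y_v=\boldsymbol x_v^*$ if $\|\boldsymbol x_v^*\|_1\le T\underline u_v/\epsilon$. Otherwise, let $\boldsymbol y_v$ be a point of $\mathcal X_v$ with norm $\underline u_v$. Since $g$ is monotone and subadditive,
$$\pi(\boldsymbol y)\le\pi^*+\frac\epsilon T\sum_v\lambda_v\|\boldsymbol x_v^*\|_1\le(1+\epsilon)\pi^*.$$
In both cases,
$$R_v(\boldsymbol y_v)\le\|\boldsymbol y_v\|_1\ln(T\|\boldsymbol y_v\|_1/\underline u_v)\le\|\boldsymbol x_v^*\|_1\ln(T^2/\epsilon).$$
Therefore
$$\mathbb E\,\pi(\bar{\boldsymbol x})\le\Big((1+\epsilon/2)(1+\epsilon)+\frac{2T\ln(T^2/\epsilon)}{\epsilon n}\Big)\pi^*\le(1+3\epsilon)\pi^*.\qquad\square$$

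## 8. Conclusions and Future Work

With recorded Poisson requests and a known admission rule, the data needed for a near-optimal menu can be bounded by the horizon, the customers' flexibility, and the fill rate. A provider can refine its customer types without collecting more data. SAA does not have this property.

Three gaps remain. We do not know whether the factor $\ln L$ is necessary with unlimited chargers. We do not know whether $\ln L$ and $1/\alpha$ are necessary under first-come-first-served admission. With unlimited chargers and flat prices, our bounds leave the exponent of $1/\epsilon$ between $5/3$ and $2$. Learning when rejected requests are unobserved is also open. Our guarantees are worst-case, and we have not tested the algorithm on station data.

## Appendix A: Proofs

**Proof of Lemma 1.** Poisson probabilities satisfy $j\,\mathbb P(\tilde w_v=j)=\lambda_v\mathbb P(\tilde w_v=j-1)$. By independence, every bounded $H$ therefore satisfies
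$$\mathbb E[\tilde w_vH(\tilde{\boldsymbol w},\tilde\xi)]=\lambda_v\mathbb E[H(\tilde{\boldsymbol w}+\mathbf 1_v,\tilde\xi)].$$
Take $H(\boldsymbol w,\xi)=A_v(\boldsymbol w,\xi)\,G(A(\boldsymbol w,\xi))/w_v$, with $H=0$ when $w_v=0$. □

**Proof of Lemma 2.** The case $m=0$ is trivial. Coordinates that vanish on all of $X$ add a nonnegative constant to $R$, so we may discard them. Then $X$ contains a positive point. Since $s\ln s$ has slope $-\infty$ at zero, $\boldsymbol x^j>\mathbf 0$. First-order optimality gives $\Psi_j(\boldsymbol x)\ge\Psi_j(\boldsymbol x^j)+\mathrm{KL}(\boldsymbol x,\boldsymbol x^j)$ for $\boldsymbol x\in X$.

For $a>0$ and $\ell\in[0,1]$,
$$\min_{s\ge0}\{s\ln(s/a)-s+a+\beta\ell s\}=a\big(1-\exp(-\beta\ell)\big)\ge\gamma a\ell,$$
by concavity in $\ell$ and $\gamma=1-\exp(-\beta)$. Summing over coordinates gives
$$\Psi_j(\boldsymbol x)+\beta(\boldsymbol\ell^j)'\boldsymbol x\ge\Psi_j(\boldsymbol x^j)+\gamma(\boldsymbol\ell^j)'\boldsymbol x^j\qquad\text{for all }\boldsymbol x\in X. \tag{5}$$
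For $j<m$, taking $\boldsymbol x=\boldsymbol x^{j+1}$ yields
$$\Psi_{j+1}(\boldsymbol x^{j+1})\ge\Psi_j(\boldsymbol x^j)+\gamma(\boldsymbol\ell^j)'\boldsymbol x^j+\gamma\boldsymbol c'\boldsymbol x^{j+1}.$$
Also $\Psi_1(\boldsymbol x^1)\ge\gamma\boldsymbol c'\boldsymbol x^1$. Adding these inequalities to (5) with $j=m$ and $\boldsymbol x=\boldsymbol y$ proves the lemma. □

The lower bounds follow the methods of Assouad and Fano (see Tsybakov 2009). We first record two devices.

*Small types.* A *small type* has energy $1/M'$ and rate $M'$ for some $M'\ge M$. Replacing its count by $M'$ changes every load by at most $|\tilde w_v/M'-1|$, which has mean at most $M^{-1/2}$. In each construction, a small type is admitted entirely or not at all, independently of the small counts, so the expected energy charge is unchanged. We call the cost after all such replacements the *fluid cost*. It differs from $\pi$ by $o(1)$ as $M\to\infty$, uniformly over menus and hidden parameters. Small rates never depend on the hidden parameter. It therefore suffices to prove each bound for the fluid cost with a strictly better constant. In the fluid cost, each small type distributes one unit of load over its window.

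*Hidden signs.* Let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^J$. Suppose that flipping any one sign changes the law of the data by relative entropy at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Writing $\mathbb E_\pm$ for expectation given $\sigma_j=\pm1$, every estimate $\hat y_j\in[0,1]$ satisfies
$$\mathbb E\big[\sigma_j\hat y_j-\min\{\sigma_j,0\}\big]=\tfrac12\big(1+\mathbb E_+\hat y_j-\mathbb E_-\hat y_j\big)\ge\tfrac14. \tag{6}$$
We also use that the relative entropy of Poisson$(a)$ from Poisson$(b)$ is at most $(a-b)^2/b$.

**Proof of Theorem 2.** Let $J=\lfloor(T-2)/2\rfloor\ge T/5$, $d=K=1$, and $\delta=\min\{1/2,\sqrt{J/(32n)}\}$. Define
$$q_\pm=\exp(-2)\big(\exp((1\pm\delta)/J)-1\big),\qquad \bar q=\frac{q_++q_-}2,\qquad \rho=\frac{q_+-q_-}2\ge\frac{\exp(-2)\,\delta}J.$$
Set $e_{2j-1}=j+\bar q$ and $e_{2j}=j$ for $j\in[J]$, and set all other prices to zero. The types are:

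- for each $j$, a small type with window $\{2j-1,2j\}$;
- a small type with window $\{2J+2\}$;
- for each $j$, a *long* type with window $\{2j,\dots,2J+1\}$, energy $2$, and rate $\mu_j=(1+\sigma_j\delta)/J$;
- a *filler* type with window $\{2J+1\}$, energy $1$, and rate $2-\sum_j\mu_j\ge1/2$.

Long types have $\phi_v\le J$ and total expected energy at most $3$, while $U\ge J$. Hence $\Gamma\le\ln2+3(\ln J)/J<2$.

We may assume that long type $j$ charges one unit in period $2j$ and one in period $2J+1$. Indeed, every other period in its window has price at least $j+1$. Moving an amount $s$ from those periods to these two saves at least $s$ in energy charges and raises the peak by at most $s$.

Let $y_j$ be the small load in period $2j$. Let $N_j$ count long customers of type $j$, and let $N$ count all long and filler customers, so that $N$ is Poisson$(2)$. The fluid loads in periods $2j-1$, $2j$, $2J+1$, and $2J+2$ are $1-y_j$, $N_j+y_j$, $N$, and $1$. The peak is therefore exactly
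$$\max\{1,N\}+\sum_jy_j\,\mathbb I\{N_j=N\ge1\}.$$
The event $\{N_j=N\ge1\}$ has probability $q_{\sigma_j}$. Adding energy charges, the fluid cost is $\rho\sum_j\sigma_jy_j$ plus a term that does not depend on $\boldsymbol y$.

Flipping $\sigma_j$ changes one long rate and the filler rate by $2\delta/J$ each. The relative entropy over $n$ days is at most $n(8\delta^2/J+8\delta^2/J^2)\le1/2$. By (6), some $\boldsymbol\sigma$ gives expected fluid excess at least $J\rho/4\ge\exp(-2)\delta/4$.

Under every menu the fluid peak is at most $1+N$, so $D^*\le3+o(1)$. Finally, $\delta\ge\min\{1,\sqrt{T/n}\}/\sqrt{160}$ and $12\exp(2)\sqrt{160}<1500$. □

**Proof of Proposition 1.** Let $J$ be the largest multiple of $B$ with $2J+1\le T$. Then $J\ge(T-2)/4\ge T/5$. Set $d=1$, $K=B$, and $\delta=5/B^2$. Place a small type on each pair $\{2j-1,2j\}$, $j\in[J]$, and one on $\{2J+1\}$.

Give pair $j$ a level $H_j\in[B]$, using each level $J/B$ times. Periods $2j$ and $2j-1$ each have a one-period *large* type with energy $H_j$. Their rates are $(1+\sigma_j\delta)/(2JB)$ and $(1-\sigma_j\delta)/(2JB)$, respectively. Each level has total rate $B^{-2}$.

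Let $G$ be the maximum of $1$ and the loads due to large customers. The fluid peak lies in $[G,G+1]$. Call a day *regular* if no two large customers have the same level. A day is irregular with probability at most $1/(2B^3)$. On a regular day, the peak equals $G$ plus the small load in the period of the highest-level customer, or just $G$ if there is no large customer.

Consider a period of pair $j$. The probability that the day is regular and its highest-level customer is in this period equals the period's large rate times
$$\kappa_j=\exp(-1/B)\,(1+B^{-2})^{H_j-1}\ge4/5.$$
Let $y_j$ be the small load in period $2j$. The fluid cost then equals
$$\frac{\delta}{JB}\sum_j\kappa_j\sigma_jy_j$$
plus a term independent of $\boldsymbol y$ and a remainder in $[0,1/(2B^3)]$.

Flipping one sign gives relative entropy at most $8n\delta^2/(JB)=200n/(JB^5)\le1/2$. By (6), some $\boldsymbol\sigma$ gives expected fluid excess at least
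$$\frac{\delta}{5B}-\frac1{2B^3}=\frac1{2B^3}.$$
Large customers have total rate $1/B$ and energy at most $B$, so every menu has fluid cost at most $2$. The relative fluid excess is thus at least $1/(4B^3)$. □

**Proof of Theorem 3.** Set $d=1$, $K=10$, and $T'=L\lfloor T/L\rfloor\ge T/2$. Let
$$\mu=-\ln(1-4\alpha_0)\le6\alpha_0,\qquad \delta=\min\Big\{\tfrac14,\sqrt{T'\ln L/(24n\mu)}\Big\}.$$

*The instance.* Divide $[T']$ into blocks of $L$ periods. Each block is the window of $L$ small types with distinct energies. Let $\mathcal S_t$ be the set of small types whose block contains $t$. Each small type $v$ has a hidden period $\sigma_v$, independent and uniform in its block. Put $p_{v,t}=1/2-\delta\,\mathbb I\{\sigma_v=t\}$.

For each $t\in[T']$ and $S\subseteq\mathcal S_t$, there is a *large* type $(t,S)$ with window $\{t\}$ and rate
$$\frac\mu{T'}\prod_{v\in S}p_{v,t}\prod_{v\in\mathcal S_t\setminus S}(1-p_{v,t}).$$
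Large types have fixed, distinct energies in $[9,10]$, and their total rate is $\mu$.

If no large request occurs, the rule admits nobody. Otherwise, which happens with probability $4\alpha_0$, it selects one large request $(t,S)$ uniformly. It admits that request and all small customers except those with types in $\mathcal S_t\setminus S$. Each small type is admitted with probability at least $4\alpha_0/4$. Each large type has $\mathbb E\tilde z_v/\lambda_v=4\alpha_0/\mu\ge2/3$. Hence $\alpha\ge\alpha_0$.

*The cost.* Let $y_{v,t}$ be the fraction of its energy that small type $v$ places in period $t$. Let $\bar u\le10$ be the mean energy of the selected large request. The peak is at least the load in that request's period, so the fluid cost is at least
$$4\alpha_0\Big(\bar u+\frac12-\frac\delta{T'}\sum_{v\text{ small}}y_{v,\sigma_v}\Big). \tag{7}$$
Equality holds if $\sum_vy_{v,t}\le9$ for every $t$.

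*A good menu.* Call a small type *crowded* if at least eight others share its hidden period. By Markov's inequality, this has probability at most $1/8$. Put each uncrowded type entirely in its hidden period, and spread each crowded type evenly over its block. The small load in each period is at most $8+1$, so (7) is exact. This menu has $\mathbb E\,y_{v,\sigma_v}\ge7/8$. It also shows that $D^*\le42\alpha_0+o(1)$.

*The learner.* Fix a small type $v$ and condition on the other hidden periods. Let $\mathbb P_0$ be the law of the data when $p_{v,t}=1/2$ for all $t$. For each value of $\sigma_v$, the relative entropy of the data law from $\mathbb P_0$ is
$$\frac{n\mu}{T'}\,\mathrm{kl}\big(\tfrac12-\delta,\tfrac12\big)\le\frac{4n\mu\delta^2}{T'}\le\frac{\ln L}6.$$
Draw a period from the learned fractions $\hat{\boldsymbol y}_v$. It equals $\sigma_v$ with probability $s=\mathbb E\,\hat y_{v,\sigma_v}$. If the data came from $\mathbb P_0$, this probability would be $1/L$. The data-processing inequality gives $\mathrm{kl}(s,1/L)\le(\ln L)/6$.

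On the other hand, $\mathrm{kl}(3/4,1/L)>(\ln L)/6$. For $L=2$ the left side exceeds $0.13$, and for $L\ge3$ it is at least $\frac34\ln L-0.57$. Therefore $s\le3/4$.

By (7), some $\boldsymbol\sigma$ gives expected fluid excess at least $4\alpha_0\delta(7/8-3/4)=\alpha_0\delta/2$. The relative fluid excess is thus at least $\delta/84$. The bound follows because $\delta\ge\frac1{17}\min\{1,\sqrt{T\ln L/(\alpha_0n)}\}$ and $84\cdot17<1500$. Theorem 1 supplies the matching upper bound. □

**Proof of Proposition 2.** Set $d=1$ and $K=2$. Each period has a one-period type with energy $2$ and rate $1$; call their counts $N_1$ and $N_2$. There are also $n$ *flexible* types with window $\{1,2\}$, distinct energies in $[1,2]$, and rate $1/n$ each.

For flexible $v$, let $\Delta_v=x_{v,1}-x_{v,2}$. Put $Z=2(N_1-N_2)$ and $S=\sum_v\tilde w_v\Delta_v$. Then $\pi(\boldsymbol x)$ is a constant plus $\frac12\mathbb E|Z+S|$. Since $Z$ is symmetric and independent of $S$,
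$$\mathbb E|Z+S|=\mathbb E\max\{|Z|,|S|\}\ge\mathbb E|Z|+q\,\mathbb E|S|,\qquad q=\mathbb P(N_1=N_2)\in(0.30,0.31).$$
Thus splitting every flexible type evenly is optimal, and $D^*\le5$. Restricting to days with exactly one flexible request gives
$$\pi(\boldsymbol x)-\pi^*\ge\frac{q\exp(-1)}{2n}\sum_v|\Delta_v|.$$

With probability at least $\exp(-2)(1-q)$, type $v$ appears exactly once in the sample, on a day with no other flexible request and with $N_1\ne N_2$. The SAA objective then depends on $\boldsymbol x_v$ only through that day. That day's cost is a constant plus the energy that $v$ places in the busier period. Every SAA solution therefore has $|\Delta_v|=u_v\ge1$.

The expected excess is at least $q(1-q)\exp(-3)/2>0.005$. Dividing by $D^*\le5$ completes the proof. □

**Proof of Proposition 3.** Use the preceding instance with $2n$ flexible types, each with $\lambda_v=1/(2n)$. For $\boldsymbol\sigma\in\{1,2\}^{2n}$, let a day under $\mathbb P_{\boldsymbol\sigma}$ consist of one uniformly chosen flexible customer $v$ and one one-period customer in period $\sigma_v$. This respects $C=2$.

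Let $\theta_{(1)}$ and $\theta_{(2)}$ be the coordinates of $\boldsymbol\theta\ge\mathbf 0$ for the one-period types. Then
$$\ln\mathbb E\exp(\boldsymbol\theta'\tilde{\boldsymbol z})\le\theta_{(1)}+\theta_{(2)}+\ln\Big(\frac1{2n}\sum_{v\text{ flexible}}\exp(\theta_v)\Big).$$
Applying $\ln s\le s-1$ to each of the three terms shows that $\mathbb P_{\boldsymbol\sigma}\in\mathcal F$.

A day with flexible customer $v$ costs $2+x_{v,\sigma_v}$, so the optimal cost is $2$. Choose $\boldsymbol\sigma$ uniformly. Each flexible type is absent from the sample with probability $(1-1/(2n))^n\ge1/2$. In that case $\sigma_v$ is independent of the data, so $\hat x_{v,\sigma_v}$ has conditional mean $u_v/2\ge1/2$. Some $\boldsymbol\sigma$ therefore gives expected excess at least $1/4$, which is $1/8$ of the optimal cost. □
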